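# From Mixed Tuples to Fresh Tuples: An Exact Trade-Off in Tuple-Wise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting the sample of a tuple-wise learning problem leaves many tuples *mixed*, with some points in the training part and some outside it. Self-certified learning leaves them out of its certificate. We ask what accuracy on mixed tuples implies about learning fresh tuples, when nothing is assumed about the learner. Suppose that a learner trained on $n$ points has squared-loss risk $\varepsilon$ on $m$-tuples with $j$ new points. We prove that it can be converted into a learner on $N$ points whose risk on fresh tuples is at most $\varepsilon\binom mr/\binom jr+o(1)$, provided $r\le j$ and $N^r\gg n^{m-1}$. All these constants and sample-size thresholds are optimal. In particular, $O(n^{(m-1)/j})$ points always suffice, whereas with $o(n^{(m-1)/j})$ points fresh tuples can be unpredictable even as $\varepsilon\to0$. The extremal problems come from cryptographic key distribution. We also give an explicit bound for the cross-entropy loss, and show that re-identification (Re-ID) needs only $O(\log n)$ additional points.

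**Keywords:** Tuple-wise Learning · Data Splitting · Generalization

## 1 Introduction and Related Work

In tuple-wise learning, labels belong to groups of $m\ge2$ points, and the risk is measured on a tuple of $m$ fresh points. Zhou, Lei and Kabán [16] certify this risk with a PAC-Bayes bound. They learn a prior on half of the sample and evaluate the bound on the other half. A fraction of about $1-2^{1-m}$ of the tuples meets both halves, and so enters neither the prior nor the certificate.

These mixed tuples have no pointwise counterpart, and it is tempting to use them. Given the training part, those with $j$ held-out points form a U-statistic of order $j$ rather than $m$. They also describe a common task, that of comparing a new query with a known gallery.

However, they do not control the fresh risk of the *same* predictor. A learner can memorize its training inputs and negate its answer whenever none of them is present. This leaves the following question: *if mixed tuples can be predicted from $n$ points, can fresh tuples be predicted by some other learner, and at what price in risk and in data?*

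We make three contributions.

- We convert any learner for mixed tuples into one for fresh tuples, without assumptions on its capacity or stability. With $N=n^\alpha$ points, the risk is multiplied by an explicit step function of $\alpha$.
- We show that the position and the height of every step are optimal for the squared loss. For the 0–1 loss, the positions are the same and the heights are determined within a factor of two.
- We give a cross-entropy bound with explicit constants. For pairs, doubling the sample yields a fresh risk of at most three times the mixed risk, for every labelling rule.

Section 2 fixes the setting, Sect. 3 states the results, and Sect. 4 specializes them to Re-ID. Section 5 discusses their limits. The proofs are in Appendix A.

### 1.1 Related Work

The difference between test pairs with zero, one or two new members is well documented empirically in computational biology [12,13]. In learning theory, mixed pairs appear in online pairwise learning, where each new point is compared with its predecessors. The online-to-batch conversions of Wang et al. [15] and Kar et al. [9] pass to fresh pairs at the cost of a covering number or a Rademacher complexity.

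For general $m$, uniform convergence holds when the one-argument slices of the class have bounded VC dimension [5,8,10]. All these guarantees rest on a capacity bound for the hypothesis class. We know of no earlier conversion that applies to arbitrary learners.

When the distribution is known and the individual labels of the old points are visible, the factor $m/j$ follows from Hoeffding's variance inequalities [7]. Their entropy counterparts are inequalities of Shearer type [4]. This factor is the last step of our step function. The other steps arise because the distribution has to be learned.

Our lower bound adapts the key distribution schemes of Blom [1] and Blundo et al. [2]. In these schemes any $r$ users share a secret that $N$ other users cannot infer. It is shown in [2] that each user must then store $\binom{N+r-1}{r-1}$ times the entropy of the secret. That argument uses exact recovery and perfect secrecy. Our upper bounds can be read as robust versions of it, in which the secrets are only partly predictable.

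We also use the leave-out symmetrization of [6] and the pinning idea of [11,14], namely that conditioning on a random number of observations makes a few further ones uninformative.

## 2 Preliminaries

Fix $1\le j<m\le n$. The points $z_i=(x_i,y_i)$ are drawn i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. As in [16], the label of a tuple is a function of the individual labels. For a set $J$ of $m$ indices, we write
$$Y_J=g\big((y_i)_{i\in J}\big)\in\{0,1\},$$
where $g$ is a known symmetric *rule*. The spaces $\mathcal X$ and $\mathcal Y$ are arbitrary.

A *learner of size $n$* receives $x_1,\dots,x_n$ and the labels of all tuples of these points. Given a query tuple, it returns $p\in[0,1]$. We consider the losses
$$\ell^{sq}=(p-Y)^2,\qquad \ell^{01}=|p-Y|,\qquad \ell^{CE}=-Y\ln p-(1-Y)\ln(1-p).$$
The second is the expected 0–1 loss of a stochastic predictor that outputs 1 with probability $p$. We write $\ell_0$ for the loss of the uninformed prediction $p=1/2$.

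The *mixed risk* $\Re_j(A)$ is the expected loss of $A$ on a tuple made of $j$ new points and $m-j$ uniformly chosen training points. The learner is told which training points these are, and sees only the inputs of the new points. The *fresh risk* $\Re_m(A)$ is the expected loss on $m$ new points. Both expectations include the training sample.

The losses are convex in $p$. Hence, by averaging, we may assume that $A$ is deterministic and ignores the order of the training points and of the new points.

We use two further quantities. The first is
$$\lambda_r=\binom mr\Big/\binom jr\quad(0\le r\le j),\qquad \lambda_{j+1}=\infty,$$
which increases with $r$. The second is $\kappa$, the logarithm of the largest number of ways in which the tuple labels of $n-m+j$ points can be extended to $n$ points under $g$. Counting the additional tuples gives $\kappa\le(m-j)\binom{n-1}{m-1}\ln2$. So for every rule,
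$$1+\kappa\le n^{m-1}.\tag{1}$$

### 2.1 Finite Populations

Let $N\ge n$ and $T=\{1,\dots,N+m\}$, and fix inputs for the points of $T$. Let $\Omega$ be the finite set of label arrays on $T$ that $g$ can produce. For $G\subseteq T$, let $K_G$ be the collection of labels of the tuples inside $G$.

If $|S|=n$ and $|J\setminus S|=j$, let $A_S(J)$ be the prediction of $A$ for $J$ after training on $S$. It is a function of $K_S$. For a probability distribution $\pi$ on $\Omega$, define
$$\varepsilon(\pi)=\operatorname*{avg}_{S,J}\ \mathbb E_\pi\,\ell\big(A_S(J),Y_J\big),\qquad b(\pi)=\operatorname*{avg}_{J}\ \min_{p_J}\ \mathbb E_\pi\,\ell\big(p_J(K_{T\setminus J}),Y_J\big).$$
Thus $\varepsilon(\pi)$ is the mixed loss of $A$ on the population, and $b(\pi)$ is the Bayes loss when all the points of a tuple are left out.

## 3 Main Results

Theorem 1 rests on two lemmas. The first reduces the construction of a learner to an inequality for Bayes losses, and the second establishes that inequality.

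**Lemma 1.** *Fix one of the three losses, $c>0$ and $\gamma\ge0$. Suppose that $b(\pi)\le c\,\varepsilon(\pi)+\gamma$ for all inputs and all $\pi$. Then some learner $A^*$ of size $N$ satisfies $\Re_m(A^*)\le c\,\Re_j(A)+\gamma$ for all $\mathcal D$.*

**Lemma 2.** *For every $\gamma>0$ there is $c_0=c_0(m,\gamma)$ with the following property. If $1\le r\le j$ and $N\ge n+c_0(1+\kappa)^{1/r}$, then for the squared loss, all inputs and all $\pi$,*
$$b(\pi)\le\lambda_r\,\varepsilon(\pi)+\gamma .$$

Together they give our conversion theorem.

**Theorem 1.** *Let $1\le r\le j$, $\gamma>0$ and $N\ge n+c_0(m,\gamma)(1+\kappa)^{1/r}$. For every learner $A$ of size $n$ there is a learner $A^*$ of size $N$ such that*
$$\forall\mathcal D,\qquad \Re^{sq}_m(A^*)\le\frac{\binom mr}{\binom jr}\,\Re^{sq}_j(A)+\gamma.\tag{2}$$
*The same statement holds for the 0–1 loss with the right-hand side doubled. By (1), the condition $N\ge n+c_0n^{(m-1)/r}$ suffices for every rule.*

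The next result shows that a smaller factor requires more data.

**Theorem 2.** *Let $1\le r\le j+1$, and let $n,N\to\infty$ with $N^{r-1}/n^{m-1}\to0$. For each $(n,N)$ there are a rule, a finite family of distributions and a learner $A$ of size $n$ such that, for each of the three losses:*

1. *$\Re_j(A)\le\ell_0/\lambda_r+o(1)$ for every distribution in the family;*
2. *every learner of size $N$ has $\Re_m\ge\ell_0-o(1)$ for some distribution in the family, even if it sees the individual training labels.*

To combine the theorems, take $N=\lceil n^\alpha\rceil$. Call a factor $c$ *achievable* if, for every $\gamma>0$ and all sufficiently large $n$, every rule and every $A$ admit an $A^*$ with $\Re_m^{sq}(A^*)\le c\,\Re_j^{sq}(A)+\gamma$ for all $\mathcal D$.

**Corollary 1.** *Let $\alpha>1$, suppose that $(m-1)/\alpha$ is not an integer, and put $r=\lceil(m-1)/\alpha\rceil$. If $r\le j$, the least achievable factor is $\binom mr/\binom jr$. If $r>j$, no factor is achievable.*

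Indeed, $\alpha(r-1)<m-1<\alpha r$. So Theorem 1 applies when $r\le j$, and Theorem 2 applies with $\min\{r,j+1\}$ in place of $r$. Table 1 shows an example.

**Table 1.** The least achievable factor for $m=4$ and $N=n^\alpha$.

| New points | $1<\alpha<3/2$ | $3/2<\alpha<3$ | $\alpha>3$ |
|---|---|---|---|
| $j=1$ | $\infty$ | $\infty$ | $4$ |
| $j=2$ | $\infty$ | $6$ | $2$ |
| $j=3$ | $4$ | $2$ | $4/3$ |

*Remark 1.* Tuples with one training point differ sharply from tuples with two. If $j=m-1$, then $O(n)$ points suffice for the conversion. If $j\le m-2$, a vanishing mixed risk is compatible with chance-level fresh risk for every learner of size $o(n^{(m-1)/j})$. For triplets with one new point, the required sample is already quadratic in $n$.

*Remark 2.* The upper bounds also hold for learners that read individual labels from a finite set $\mathcal Y$. The proofs are unchanged, with $\Omega=\mathcal Y^T$, $K_G=(y_i)_{i\in G}$ and $\kappa=(m-j)\ln|\mathcal Y|$.

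### 3.1 An Explicit Bound for the Cross-Entropy Loss

The constant $c_0$ comes from a compactness argument. For the cross-entropy loss, which is the training loss in [16], the step $r=j$ has a fully explicit form.

**Theorem 3.** *Let $L\ge1$ be an integer and $N\ge n+(m-1)(L-1)$. For every learner $A$ of size $n$ there is a learner $A^*$ of size $N$ such that*
$$\forall\mathcal D,\qquad\Re_m^{CE}(A^*)\le\binom mj\Re_j^{CE}(A)+\binom{m-1}{j}\frac{\kappa}{L^j}.\tag{3}$$
*For $m=2$ there is also a learner $A^*$ of size $N$ such that*
$$\forall\mathcal D,\qquad\Re_2^{CE}(A^*)\le\Big(2+\frac{n-1}{L}\Big)\Re_1^{CE}(A).\tag{4}$$

By Theorem 2 with $r=j$, the factor $\binom mj$ in (3) cannot be lowered when $N^{j-1}\ll n^{m-1}\ll N^j$.

## 4 Application to Metric Learning

Metric learning is the case $m=2$. Take an equal split $N=2n$, as in [16]. The average loss of $A$ on the pairs that cross the split is an unbiased estimate of $\Re_1(A)$. By (4), some learner on the full sample has fresh cross-entropy risk at most $3\,\Re_1^{CE}(A)$. This holds for every architecture and every rule, with no complexity term.

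In Re-ID, a tuple has label 1 when all its points have the same identity. For this rule $\kappa$ is much smaller than (1) suggests. When a point is added, either all the new labels are 0, or the point shares its identity with some $m-1$ old points. In the second case, those $m-1$ points and the old labels determine all the new labels. Each added point therefore allows at most $n^{m-1}$ extensions, and
$$\kappa\le(m-j)(m-1)\ln n.$$

**Corollary 2.** *For Re-ID, inequality (2) holds with the factor $m/j$ for some $N=n+O_{m,\gamma}(\log n)$. For pairs and every $N\ge n$, one can achieve*
$$\Re_2^{CE}(A^*)\le2\,\Re_1^{CE}(A)+\frac{\ln n}{N-n+1}.$$

The factor $m/j$ is optimal even for Re-ID. Let the inputs be uninformative. Let $y=0$ with probability $1-\beta$, and let $y$ be uniform on $(0,1]$ otherwise. Put $p=(1-\beta)^m$. Every learner has $\Re_m^{sq}\ge p(1-p)$.

On the other hand, the tuple labels identify the training points with $y=0$ with probability tending to one as $n\to\infty$. So some learner has $\Re_j^{sq}\to p(1-(1-\beta)^j)$. The ratio of the two values tends to $m/j$ as $\beta\to0$.

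## 5 Conclusions

We determined what accuracy on mixed tuples implies about learning fresh tuples, for arbitrary learners. The answer is a step function of the sample size, whose steps are attained by key distribution schemes.

Our guarantees concern expected risks, so they are not yet high-probability certificates. The converted learner solves a finite but very large convex problem. It remains open to find an efficient conversion, an explicit value of $c_0$, and the optimal factor exactly at the thresholds $N\asymp n^{(m-1)/r}$. We also do not know whether every step has the same height for the cross-entropy loss.

## A Proofs

The proof of Lemma 2 needs two auxiliary results. The first concerns projections in a Hilbert space.

Let $(P_W)_{W\subseteq[m]}$ be orthogonal projections with $P_WP_{W'}=P_W$ whenever $W\subseteq W'$. For $a\notin W$, the difference $Q_{W,a}=P_{W\cup\{a\}}-P_W$ is again an orthogonal projection. A *monomial* is a possibly empty product of the $P_W$. For $R\subseteq[m]$ with $|R|=r$, an *$R$-word* is an operator
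$$w=U\,Q_{W,a_k}\cdots Q_{W,a_1}\,U',\tag{5}$$
where $U,U'$ are monomials, $a_1,\dots,a_k\notin W$, and $R\subseteq\{a_1,\dots,a_k\}$. Letters may repeat. Below, $O$ ranges over the subsets of $[m]$ of size $m-j$.

**Lemma 3.** *Let $1\le r\le j$. Suppose that each vector $u_O$ satisfies $P_Ou_O=u_O$ and is orthogonal to the range of every $R$-word with $R\cap O=\emptyset$. Then for every vector $f$,*
$$\|f-P_\emptyset f\|^2\le\lambda_r\operatorname*{avg}_O\|f-u_O\|^2.$$

*Proof.* Let $E_R$ project onto the closed span of the ranges of the $R$-words. This span is invariant under each $P_W$. Hence $E_R$ commutes with each $P_W$, and so with every word. It follows that $E_{R'}$ preserves the range of every $R$-word, so $E_R$ and $E_{R'}$ commute.

Order the $r$-sets arbitrarily and put
$$\Pi_R=E_R\prod_{R'<R}(1-E_{R'}),\qquad\Pi_0=\prod_R(1-E_R).$$
These are mutually orthogonal projections. They sum to the identity and commute with every $P_W$.

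If $R\cap O=\emptyset$, then $\Pi_Ru_O=0$. This is the case for a fraction $1/\lambda_r$ of the sets $O$, so
$$\operatorname*{avg}_O\|\Pi_R(f-u_O)\|^2\ge\lambda_r^{-1}\|\Pi_Rf\|^2\ge\lambda_r^{-1}\|\Pi_R(1-P_\emptyset)f\|^2.\tag{6}$$

It remains to treat $\Pi_0$, which annihilates every $R$-word. Let $M_W=\Pi_0\sum_{a\notin W}Q_{W,a}$. In the expansion of $M_W^k$, only products with at most $r-1$ distinct letters survive. Since $M_W$ is self-adjoint,
$$\|M_W\|^k=\|M_W^k\|\le\binom m{r-1}(r-1)^k\quad\text{for all }k\ge1.$$
Therefore $\|M_W\|\le r-1$. Put $h=\Pi_0f$. Evaluating the quadratic form of $M_W$ at $(1-P_W)h$ gives
$$\sum_{a\notin W}\Big(\|(1-P_W)h\|^2-\|(1-P_{W\cup\{a\}})h\|^2\Big)\le(r-1)\|(1-P_W)h\|^2.$$

Let $d_i$ be the average of $\|(1-P_W)h\|^2$ over $|W|=m-i$. Averaging the last inequality gives $i(d_i-d_{i-1})\le(r-1)d_i$, and so
$$d_j\ge d_m\prod_{i=j+1}^m\frac{i-r+1}{i}=\frac{d_m}{\lambda_{r-1}}\ge\frac{d_m}{\lambda_r}.$$
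Since $\Pi_0u_O$ lies in the range of $P_O$, we obtain
$$\operatorname*{avg}_O\|\Pi_0(f-u_O)\|^2\ge d_j\ge\lambda_r^{-1}\|\Pi_0(1-P_\emptyset)f\|^2.$$
Adding (6) for all $R$ proves the lemma. ∎

We next show that the learner's predictions satisfy the orthogonality hypothesis in the limit. Fix $m,j,r$, and consider any sequence of instances (rule, $A$, $n$, $N$, inputs, $\pi$) with $(N-n)^r/(1+\kappa)\to\infty$. Choose positive integers $L$ with
$$L/(N-n)\to0,\qquad\kappa/L^r\to0.\tag{7}$$

For $G\subseteq T$, write $P[G]=\mathbb E_\pi[\,\cdot\mid K_G]$. Let $(J_1,\dots,J_m,c_1,\dots,c_N)$ be a uniformly random ordering of $T$. Put
$$J_W=\{J_a:a\in W\},\qquad J=J_{[m]},\qquad B_s=\{c_1,\dots,c_s\},\qquad S_0=B_{n-m+j}.$$
Independently, draw $t$ uniformly from $\{n,\dots,N-mL\}$ and draw $\omega\sim\pi$. In the $L^2$ space of the ordering, $t$ and $\omega$, define
$$P_W=P[B_t\cup J_W],\qquad f=Y_J,\qquad u_O=A_{S_0\cup J_O}(J).$$
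For the squared loss, these satisfy
$$P_Ou_O=u_O,\qquad\|f-u_O\|^2=\varepsilon(\pi),\qquad\|f-P_\emptyset f\|^2\ge b(\pi).\tag{8}$$

**Lemma 4.** *Let $w$ be a fixed $R$-word with $R\cap O=\emptyset$, and let $v$ be $f$ or one of the $u_{O'}$. Then $\langle u_O,wv\rangle\to0$.*

*Proof.* Divide $c_{t+1},\dots,c_{t+r(L-1)}$ into $r$ consecutive blocks of size $L-1$, one for each $a\in R$. Let the *pool* $V_a$ be the set formed by $J_a$ and its block. Call $G$ *$W$-admissible for $J$* if
$$B_t\subseteq G\subseteq B_t\cup J\cup\bigcup_{a\in R}V_a\qquad\text{and}\qquad G\cap J=J_W.$$
Such a set lies between $B_t\cup J_W$ and $B_{t+mL}\cup J_W$. A *version* of an expression is obtained by replacing each occurrence of each $P_W$ by some $P[G]$ with $G$ being $W$-admissible. Different occurrences may use different sets.

*Step 1: all versions of $wv$ are close.* Fix the ordering, so that $v$ is an element of the unit ball of $L^2(\pi)$ that does not depend on $t$. Fix $\eta>0$ and a monomial $P_{W_l}\cdots P_{W_1}$.

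We claim that $\{n,\dots,N\}$ splits into at most $(1+\eta^{-2})^l$ intervals $\iota$, each with a vector $v_\iota$ in the unit ball, such that
$$\big\|P[G_l]\cdots P[G_1]v-v_\iota\big\|_{L^2(\pi)}\le l\eta$$
whenever $B_{\min\iota}\cup J_{W_i}\subseteq G_i\subseteq B_{\max\iota}\cup J_{W_i}$ for all $i$.

This is clear for $l=0$. To pass from $l-1$ to $l$, split each $\iota$ according to the value of
$$\big\lfloor\eta^{-2}\,\|P[B_s\cup J_{W_l}]v_\iota\|^2\big\rfloor,$$
which is non-decreasing in $s$. On a resulting interval $\iota'$, put $v_{\iota'}=P[B_{\min\iota'}\cup J_{W_l}]v_\iota$. Pythagoras' theorem gives $\|P[G_l]v_\iota-v_{\iota'}\|\le\eta$. Since $P[G_l]$ is a contraction, the claim follows.

By (7), $t$ and $t+mL$ lie in the same interval with probability $1-o(1)$. In that case any two versions of the monomial, applied to $v$, differ by at most $2l\eta$ in $L^2(\pi)$. Otherwise they differ by at most 2. Now $\eta$ is arbitrary, and $w$ is a signed sum of a fixed number of monomials. So every version of $wv$ is within $o(1)$ of $wv$, uniformly over the choice of admissible sets.

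*Step 2: one version is sub-Gaussian.* Condition on $t$, on $c_1,\dots,c_t$, on the $J_a$ with $a\notin R$, and on the pools as sets. Then $J$ is uniform on a box $\mathcal B$ of $L^r$ tuples, indexed by $\prod_{a\in R}V_a$. Call a random vector $\xi$ *$G$-sub-Gaussian* if
$$\mathbb E_\pi\big[e^{\theta\cdot\xi}\mid K_G\big]\le e^{|\theta|^2/8}\quad\text{for all real vectors }\theta.$$
By Jensen's inequality, this property is preserved when one projection $P[G']$ with $G'\supseteq G$ is applied to all coordinates.

Write $w$ as in (5). We prove the following statement by induction on $i=0,\dots,k$.

> Let $R'\subseteq R\cap\{a_1,\dots,a_i\}$, and let $\mathcal B'\subseteq\mathcal B$ be obtained by fixing $J_a$ for all $a\in R\setminus R'$. Let $G$ be $W$-admissible for every $J\in\mathcal B'$. Then there are versions $\xi_J$ of $Q_{W,a_i}\cdots Q_{W,a_1}U'v$ such that $(\xi_J-P[G]\xi_J)_{J\in\mathcal B'}$ is $G$-sub-Gaussian. If $i\ge1$, then also $P[G]\xi_J=0$.

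For $i=0$, the box is a single tuple and $U'v\in[0,1]$, so this is Hoeffding's lemma [3]. For $i\ge1$, put $a=a_i$. There are two cases.

- If $a\notin R'$, then $J_a$ is constant on $\mathcal B'$. Take $\xi'$ from the induction hypothesis and set $\xi_J=(P[G\cup\{J_a\}]-P[G])\xi'_J$. Jensen's inequality gives the statement.
- If $a\in R'$, list $V_a=\{b_1,\dots,b_L\}$ in increasing order and put $G_s=G\cup\{b_1,\dots,b_s\}$. On the slice $J_a=b_s$, the set $G_{s-1}$ is $W$-admissible and $G_s$ is $(W\cup\{a\})$-admissible. Apply the induction hypothesis to this slice, with $R'\setminus\{a\}$ and $G_{s-1}$, and set $\xi_J=(P[G_s]-P[G_{s-1}])\xi'_J$. The $s$-th slice of $\xi$ is a function of $K_{G_s}$ and is $G_{s-1}$-sub-Gaussian. Conditioning successively for $s=L,\dots,1$ shows that $\xi$ is $G$-sub-Gaussian.

In both cases $P[G]\xi_J=0$, which completes the induction.

Take $i=k$, $R'=R$ and $G=B_t\cup J_W$. This set is constant on $\mathcal B$, because $R\cap W=\emptyset$. The resulting vector is $G$-sub-Gaussian, and hence $B_t$-sub-Gaussian. For each factor $P_{W'}$ of $U$, use the admissible set
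$$B_t\cup J_{W'\setminus R}\cup\bigcup_{a\in W'\cap R}V_a,$$
which is also constant on $\mathcal B$. We obtain versions $(\xi_J)_{J\in\mathcal B}$ of $wv$ that form a $B_t$-sub-Gaussian vector.

*Step 3: the learner has few outputs.* Since $R\cap O=\emptyset$, the training set $S_0\cup J_O$ is constant on $\mathcal B$. Also $S_0\subseteq B_t$. So, given $K_{B_t}$, the vector $u=(A_{S_0\cup J_O}(J))_{J\in\mathcal B}$ takes at most $e^\kappa$ values, each of Euclidean norm at most $L^{r/2}$.

The expected maximum of $M$ sub-Gaussian variables with variance factor $\sigma^2$ is at most $\sigma\sqrt{2\ln M}$ [3]. Applying this conditionally on $K_{B_t}$, to both $\xi$ and $-\xi$, gives
$$L^{-r}\,\big|\mathbb E_\pi[u\cdot\xi]\big|\le\sqrt{\frac{\kappa}{2L^r}}\to0.$$
Averaging over the conditioning of Step 2 and using Step 1 proves the lemma. ∎

*Proof of Lemma 1.* Fix the inputs. Write $\varepsilon(\omega)$ for the value of $\varepsilon$ at a point mass, and discard any $\omega$ with $\varepsilon(\omega)=\infty$. A *table* $p$ assigns a prediction to each $J$ and each value of $K_{T\setminus J}$. The tables form a finite-dimensional cube, and
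$$\Phi(p,\omega)=\operatorname*{avg}_J\ell\big(p_J(K_{T\setminus J}),Y_J\big)-c\,\varepsilon(\omega)$$
is convex in $p$. By hypothesis, $\min_p\mathbb E_\pi\Phi(p,\omega)\le\gamma$ for every $\pi$. The minimax theorem therefore gives one table with $\Phi(p,\omega)\le\gamma$ for every $\omega$. (For cross-entropy, restrict the predictions to $[\eta,1-\eta]$ and let $\eta\to0$.) Choose the table of least Euclidean norm with this property, which makes the choice measurable in the inputs.

The learner $A^*$ places its $N$ training points and the $m$ query points in $T$ in uniformly random order. It answers with the table for the resulting inputs. The position $J$ of the query is uniform and independent of the arranged sample, which is i.i.d. Hence
$$\Re_m(A^*)\le c\,\mathbb E\,\varepsilon(\omega)+\gamma=c\,\Re_j(A)+\gamma.\qquad∎$$

*Proof of Lemma 2.* Suppose that no $c_0$ works. Then, for some fixed $j$ and $r$, there is a sequence of instances with $(N-n)^r/(1+\kappa)\to\infty$ and $b(\pi)>\lambda_r\varepsilon(\pi)+\gamma$. By (8),
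$$\|f-P_\emptyset f\|^2\ge\lambda_r\operatorname*{avg}_O\|f-u_O\|^2+\gamma.\tag{9}$$

There are countably many expressions $Uv$, where $U$ is a monomial and $v$ is $f$ or some $u_O$. Pass to a subsequence along which all their inner products converge. The limits define a positive semidefinite form on the formal span of these expressions. Taking the quotient by the null vectors and completing gives a Hilbert space.

Left multiplication by $P_W$ is a self-adjoint idempotent contraction for this form, so it extends to an orthogonal projection. The relations $P_WP_{W'}=P_W$ for $W\subseteq W'$ and $P_Ou_O=u_O$ pass to the limit, as does (9).

If $w$ is an $R$-word, then so is $wU$. By Lemma 4, $\langle u_O,wUv\rangle=0$ in the limit whenever $R\cap O=\emptyset$. The vectors $Uv$ span a dense subspace, so $u_O$ is orthogonal to the range of $w$. Lemma 3 now contradicts (9). ∎

*Proof of Theorem 1.* For the squared loss, combine Lemmas 1 and 2. For the 0–1 loss, the inequality $\min\{p,1-p\}\le2p(1-p)$ gives $b^{01}\le2b^{sq}$, and clearly $\varepsilon^{sq}\le\varepsilon^{01}$. So Lemma 2 gives $b^{01}\le2\lambda_r\varepsilon^{01}+2\gamma$, and Lemma 1 applies. ∎

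*Proof of Theorem 2.* We use a multilinear form of the schemes in [1,2], and let a small fraction of the tuples disclose the private keys. Put
$$d=2N,\qquad q=\big\lceil(rd^{r-1})^{1/(m-1)}\big\rceil,\qquad\beta=\sqrt{q/n}.$$
The hypothesis gives $q=o(n)$, so $\beta\to0$ and $\beta n/q\to\infty$.

*The distributions.* An input $x=(\tau,v,w)$ is uniform on $[0,1]\times\mathbb F_2^d\times\mathbb F_2^q$. It is a *helper of type $i$*, for $1\le i\le m-1$, if $(i-1)\beta\le\tau<i\beta$.

The family is indexed by the $r$-linear forms $\Lambda$ on $\mathbb F_2^d$. The *key* of $x$ consists of the $r$ forms obtained by inserting $v$ into one argument of $\Lambda$. It has $rd^{r-1}\le q^{m-1}$ bits. After padding with zeros, we regard these bits as the coefficients of an $(m-1)$-linear form $\Gamma$ on $\mathbb F_2^q$. The individual label is $y=(x,\Gamma)$.

*The rule.* Sort a tuple by increasing $\tau$, giving it label 0 in the null event of a tie. If its $i$-th point is a helper of type $i$ for every $i\le m-1$, its label is
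$$\Gamma_{(m)}(w_{(1)},\dots,w_{(m-1)}).$$
Otherwise its label is $\Lambda(v_{(1)},\dots,v_{(r)})$, computed from the key of its first point. This is a symmetric function of the individual labels, and the function does not depend on $\Lambda$.

*Mixed tuples.* Consider the event that, for each type, the vectors $w$ of the training helpers of that type span $\mathbb F_2^q$. By a union bound over types and hyperplanes, it fails with probability at most $m2^q(1-\beta/2)^n=o(1)$. On this event, multilinearity lets the learner recover the key of every training point that is not a helper.

Suppose in addition that the query contains no helper, and that one of its first $r$ points is a training point. Then the learner computes the label exactly from that point's key. In all other cases it outputs $1/2$.

The query contains a helper with probability at most $m^2\beta$. Its first $r$ points are all new with probability $1/\lambda_r$. This proves the first assertion.

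*Fresh tuples.* Draw $\Lambda$ uniformly. With probability at least $1-2^{N+m-d}-m^2\beta=1-o(1)$, the $N+m$ vectors $v$ are linearly independent and the query contains no helper. Fix such inputs and extend these vectors to a basis.

In this basis, the coefficients of $\Lambda$ are independent fair bits. The training labels depend only on coefficients with at least one training index, while the label of the query is a coefficient with none. It is therefore a fair bit given everything that the learner sees, and the conditional expected loss is at least $\ell_0$. The fresh risk averaged over $\Lambda$ is thus at least $\ell_0-o(1)$, which proves the second assertion. ∎

*Proof of Theorem 3.* Fix the inputs and $\pi$, and write $\varepsilon=\varepsilon(\pi)$. Entropy $H$ and mutual information $\mathrm I$ are taken under $\pi$.

Choose uniformly random disjoint subsets $B,O,F,V_1,\dots,V_k$ of $T$, of sizes $s,\ i,\ m-k-i,\ L,\dots,L$. Let $Y_\square$ collect the labels of the $L^k$ tuples formed by $O\cup F$ and one point from each $V_a$. Define
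$$e(k,i,s)=L^{-k}\,\mathbb E\,H(Y_\square\mid K_{B\cup O}),$$
where the expectation is over the sets. This quantity is non-increasing in $s$, and $e(0,0,N)=b(\pi)$.

*A recursion.* Let $k<j$ and $i<m-j$, and take a configuration with $k+1$ pools. List the last pool in random order as $b_1,\dots,b_L$. Let $Y^{(t)}$ be the slice of $Y_\square$ through $b_t$, and put $G_t=B\cup O\cup\{b_1,\dots,b_t\}$. The chain rule gives
$$H(Y_\square\mid K_{G_0})\ge\sum_{t=1}^L\mathrm I(Y_\square;K_{G_t}\mid K_{G_{t-1}})\ge\sum_{t=1}^L\Big[H(Y^{(t)}\mid K_{G_{t-1}})-H(Y^{(t)}\mid K_{G_t})\Big].$$
The $t$-th bracket has expectation $L^k[e(k,i,s+t-1)-e(k,i+1,s+t-1)]$. By monotonicity in $s$,
$$e(k,i,s+L-1)\le e(k+1,i,s)+e(k,i+1,s).$$

For $k+i\le m-1$, put $e_{k,i}=e(k,i,N-(k+i)(L-1))$. These configurations fit inside $T$ and have $|B|\ge n$. We have shown that
$$e_{k,i}\le e_{k+1,i}+e_{k,i+1}\qquad(k<j,\ i<m-j).\tag{10}$$

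*The boundary.* Let $S_0$ be a random subset of $B$ of size $n-m+j$. We use two facts: entropy is subadditive, and a conditional entropy is at most the cross-entropy loss of any predictor that uses the same information.

If $i=m-j$, training $A$ on $S_0\cup O$ gives $e_{k,i}\le\varepsilon$. If $k=j$, put $S=S_0\cup O\cup F$. Then
$$H(Y_\square\mid K_{B\cup O})\le H(K_S\mid K_B)+H(Y_\square\mid K_S).\tag{11}$$
The first term is at most $\kappa$. Training $A$ on $S$ shows that the second has expectation at most $L^j\varepsilon$. Hence $e_{j,i}\le\varepsilon+\kappa/L^j$.

Iterating (10) bounds $e_{0,0}$ by a sum over the lattice paths from $(0,0)$ that stop on reaching $k=j$ or $i=m-j$. There are $\binom mj$ such paths, and $\binom{m-1}{j}$ of them stop at $k=j$. Therefore
$$b(\pi)\le\binom mj\varepsilon+\binom{m-1}{j}\frac{\kappa}{L^j},$$
and Lemma 1 gives (3).

If $m=2$, then (11) is used only with $O=\emptyset$ and $F=\{a\}$. Its first term is at most $\sum_{b\in S_0}H(Y_{\{a,b\}}\mid K_B)$. Since $|B|\ge n$, each summand has expectation at most $\varepsilon$, by training $A$ on a random $n$-subset of $B$ that contains $b$. So $\kappa$ can be replaced by $(n-1)\varepsilon$, and Lemma 1 gives (4). ∎
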